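\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\amin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short convergence proof for the proximal point algorithm
under prox-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Grad and Lara showed that the proximal point algorithm generates a
minimizing sequence when it is applied to a prox-convex function that attains its
minimum. We derive this theorem from the definition by a single application of the
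Cauchy--Schwarz inequality. The proof uses no descent property, summation,
compactness or semicontinuity. The same estimate leads in a few more lines to the
rate of convergence with its optimal constant. We also show that, on a convex set,
the algorithm reaches a minimizer in one step whenever the prox-convex value differs
from one.

\medskip

\noindent\emph{Keywords.} Proximal point algorithm, Prox-convex function,
Nonconvex optimization, Fej\'er monotonicity, Rate of convergence
\end{abstract}

\section{Introduction}

This note is motivated by \cite{GL}, where Grad and Lara introduced prox-convex
functions and extended to them the proximal point algorithm of \cite{MAR,ROC}. Their
main result, \cite[Theorem 4.1]{GL}, concerns a proper lower semicontinuous function
$h$ that is prox-convex on a closed convex set $K$ and attains its minimum there. It
states that the values of $h$ along the iterates $x^k$ tend to $\min_K h$.

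The argument in \cite{GL} shows that the values do not increase, bounds the iterates
by expanding a squared distance, passes to a subsequence and appeals to lower
semicontinuity. In the convex case one usually proceeds as in \cite{GUL} (see also
the proof of \cite[Theorem 1.4]{BAK}). Denoting by $d_k$ the distance from $x^k$ to a
minimizer $\overline{x}$, one obtains from the three-point identity that
\begin{equation}\label{old}
 h(x^{k+1})-h(\overline{x})\leq \frac{\alpha}{2}\left(d_k^2-d_{k+1}^2\right),
\end{equation}
where $1/\alpha$ is the step size, then sums over $k$ and uses the monotonicity of
the values. This route is open for prox-convex functions too, since for them
\eqref{old} holds with $\alpha$ the prox-convex value (see \cite[Lemma 2.3]{BLT}).

We work with the distances instead of their squares. Applied directly to the
definition of prox-convexity, the Cauchy--Schwarz inequality gives
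\begin{equation}\label{new}
 h(x^{k+1})-h(\overline{x})\leq \alpha\, d_{k+1}\left(d_k-d_{k+1}\right),
\end{equation}
and the theorem can be read off. The ingredients are classical: the Cauchy--Schwarz
inequality is used in a similar way to prove that resolvents are nonexpansive, and
the monotonicity of $\{d_k\}_k$ is the familiar Fej\'er property (see
\cite{BAC,ROC}). For the convergence of the values alone, the argument based on
\eqref{old} can also be pruned to a few lines, and our saving over such a pruned
version is small: it consists in bypassing the three-point identity.

The more direct estimate is, however, also the stronger one, as the right-hand sides
of \eqref{old} and \eqref{new} differ by $(\alpha/2)(d_k-d_{k+1})^2$. While
\eqref{old} leads to the error bound $\alpha d_0^2/(2N)$ after $N$ steps,
\eqref{new} leads to the optimal bound $\alpha d_0^2/(4N)$. For convex functions the
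latter was found in \cite{THG} through a dual solution of a semidefinite program, and
a short proof by means of a potential function found by computer search was recently
given in \cite{BUG}. Here it follows from the observation that the quotient
$(h(x^k)-h(\overline{x}))/d_k$ does not increase. We are not aware of an earlier
proof along these lines.

The note is organized as follows. After recalling the necessary definitions, we prove
the convergence theorem. We then complement it with the convergence of the iterates,
the optimal rate and a one-step termination result, none of which is needed for the
theorem itself.

\section{Preliminaries}

The space $\mathbb{R}^n$ carries its usual inner product $\langle\cdot,\cdot\rangle$
and norm $\lVert\cdot\rVert$. Throughout, $K$ is a subset of $\mathbb{R}^n$ and
$h:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is a function whose \textit{effective
domain} $\dom h:=\{x: h(x)<+\infty\}$ meets $K$. The \textit{proximity operator} of
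$h$ on $K$ is given by
\begin{equation}\label{def:prox}
 \prox_h(K,z):=\amin_{x\in K}\left\{h(x)+\frac12\lVert x-z\rVert^2\right\}.
\end{equation}
Its values are subsets of $K\cap\dom h$.

\begin{definition}[{\cite[Definition 3.1]{GL}}]
The function $h$ is \emph{prox-convex on $K$}, with \emph{prox-convex value}
$\alpha>0$, if for each $z\in K$ the set $\prox_h(K,z)$ is nonempty and each of its
elements $p$ satisfies
\begin{equation}\label{pc}
 h(p)-h(x)\leq\alpha\langle z-p,\,p-x\rangle,\quad\forall\,x\in K.
\end{equation}
\end{definition}

In \cite{GL} the set $K$ is also required to be closed, which we do not need. When
$h$ is prox-convex on $K$, the \textit{proximal point algorithm}
\begin{equation}\label{ppa}
 x^0\in K,\qquad x^{k+1}\in\prox_h(K,x^k),\quad k\geq0,
\end{equation}
is well defined, its iterates stay in $K$, and $h(x^k)$ is finite for $k\geq1$. We
allow any choice of $x^{k+1}$, so the single-valuedness of the proximity operator
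plays no role. A starting point outside $K$ is covered by shifting the index, as soon
as the first step is defined.

\section{The proximal point algorithm for prox-convex functions}

\subsection{Convergence}

The following statement is \cite[Theorem 4.1]{GL} without the hypotheses that $K$ is
closed and convex and that $h$ is lower semicontinuous.

\begin{theorem}\label{main}
Let $h$ be prox-convex on $K$ with $\amin_K h\neq\emptyset$, and let $\{x^k\}_k$ be
generated by \eqref{ppa}. Then $h(x^k)\to\min_K h$ as $k\to+\infty$.
\end{theorem}

\begin{proof}
Fix $\overline{x}\in\amin_K h$ and put $d_k:=\lVert x^k-\overline{x}\rVert$. By
\eqref{pc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\begin{split}
 0\leq h(x^{k+1})-h(\overline{x})
 &\leq\alpha\left\langle (x^k-\overline{x})-(x^{k+1}-\overline{x}),\,
   x^{k+1}-\overline{x}\right\rangle\\
 &\leq\alpha\,d_{k+1}(d_k-d_{k+1}).
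\end{split}
\end{equation}
This rules out $d_{k+1}>d_k$. Hence $\{d_k\}_k$ converges, and so the right-hand side
tends to $0$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] The proof is valid, word for word, in any real inner product space.
\item[$(ii)$] In the arXiv version of \cite{GL}, the proof infers from the
boundedness of the iterates that a subsequence tends to the minimizer
$\overline{x}$ chosen beforehand. This step needs an amendment, since for $h\equiv0$
the iterates are constant while $\overline{x}$ can be any point of $K$. The proof
above involves no limit points of $\{x^k\}_k$.
\end{itemize}
\end{remark}

Under the topological hypotheses of \cite{GL}, the standard argument for Fej\'er
monotone sequences (see \cite[Chapter 5]{BAC}) gives the convergence of the iterates
as well.

\begin{corollary}
In the setting of Theorem \ref{main}, assume that $K$ is closed and $h$ is lower
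semicontinuous. Then $\{x^k\}_k$ converges to a point of $\amin_K h$.
\end{corollary}

\begin{proof}
As $d_k\leq d_0$, the sequence has a cluster point $y\in K$. Lower semicontinuity and
Theorem \ref{main} give $y\in\amin_K h$. By \eqref{key} with $\overline{x}=y$, the
distances $\lVert x^k-y\rVert$ do not increase. They tend to $0$ along a subsequence,
hence $x^k\to y$.
\end{proof}

\subsection{The optimal rate}

A rate of order $1/N$ is noted in \cite[Remark 4.1]{GL}. Estimate \eqref{key}
delivers it with the constant known from \cite{THG} for convex functions.

\begin{proposition}\label{rate}
In the setting of Theorem \ref{main}, let $\alpha$ be a prox-convex value of $h$ on
$K$ and $\overline{x}\in\amin_K h$. Then
\begin{equation}\label{sharp}
 h(x^N)-h(\overline{x})\leq\frac{\alpha\lVert x^0-\overline{x}\rVert^2}{4N},
 \quad\forall\,N\geq1.
\end{equation}
\end{proposition}

\begin{proof}
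Put $e_k:=h(x^k)-h(\overline{x})$ and $d_k:=\lVert x^k-\overline{x}\rVert$. If
$d_N=0$ there is nothing to prove. Otherwise $d_0\geq\dots\geq d_N>0$, and in terms
of $r_k:=e_k/d_k$, $1\leq k\leq N$, relation \eqref{key} reads
\begin{equation}\label{slope}
 0\leq r_{k+1}\leq\alpha(d_k-d_{k+1}),\quad 0\leq k<N.
\end{equation}
Let $1\leq k<N$. Using \eqref{pc} with $z=x=x^k$, the triangle inequality and
\eqref{slope}, in this order, we get
\begin{equation}\label{descent}
 e_k-e_{k+1}\geq\alpha\lVert x^k-x^{k+1}\rVert^2\geq\alpha(d_k-d_{k+1})^2
 \geq r_{k+1}(d_k-d_{k+1}).
\end{equation}
Since $e_{k+1}=r_{k+1}d_{k+1}$, this gives $r_k\geq r_{k+1}$. Summing \eqref{slope}
therefore yields $Nr_N\leq\alpha(d_0-d_N)$, whence
$Ne_N\leq\alpha\,d_N(d_0-d_N)\leq\alpha\,d_0^2/4$.
\end{proof}

\begin{remark}
The same lines prove the bound of \cite{THG} for variable step sizes $\lambda_k>0$.
If $h$ is proper, convex and lower semicontinuous and
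$x^{k+1}\in\prox_{\lambda_k h}(\mathbb{R}^n,x^k)$, then $(x^k-x^{k+1})/\lambda_k$ is
a subgradient of $h$ at $x^{k+1}$ (see \cite[Proposition 12.26]{BAC}). Thus
\eqref{key}, \eqref{slope} and \eqref{descent} hold with $1/\lambda_k$ in place of
$\alpha$. Multiplying \eqref{slope} by $\lambda_k$ before summing gives
$e_N\leq d_0^2/(4\sum_{k=0}^{N-1}\lambda_k)$.
\end{remark}

To see that the constant is optimal also for nonconvex functions, we combine
\cite[Example 3.1]{GL} with a multiple of the absolute value, the worst case in
\cite{THG}.

\begin{example}
Fix $N\geq1$, and let $K=[0,1]\times\mathbb{R}$ and
$h(s,t)=-s^2-s+\lvert t\rvert/(2N)$. Given $z=(z_1,z_2)\in K$, the problem in
\eqref{def:prox} separates. Its objective decreases strictly in $s$, so the first
coordinate of its solution is $1$, and
\[
 -2+s^2+s=-(s+2)(1-s)\leq(z_1-1)(1-s),\quad\forall\,s\in[0,1].
\]
This is \eqref{pc} with $\alpha=1$ in the first variable, while in the second one it
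holds by convexity. Hence $h$ is prox-convex on $K$ with value $1$. Its minimizer is
$\overline{x}=(1,0)$. From $x^0=(1,1)$ the algorithm produces $x^k=(1,1-k/(2N))$ for
$k\leq N$, and both sides of \eqref{sharp} equal $1/(4N)$.
\end{example}

\subsection{Prox-convex values different from one}

We end with an independent observation. On a convex set, more than one iteration can
be needed only when $\alpha=1$.

\begin{proposition}\label{onestep}
Let $K$ be convex and $h$ be prox-convex on $K$ with a prox-convex value
$\alpha\neq1$. Then $\prox_h(K,z)\subseteq\amin_K h$ for every $z\in K$.
\end{proposition}

\begin{proof}
Choose any $P(z)\in\prox_h(K,z)$ for each $z\in K$. Let $z,w\in K$, $p=P(z)$ and
$q=P(w)$. The minimality of $p$ in \eqref{def:prox}, and \eqref{pc} at $w$, give
respectively
\begin{align*}
 h(p)-h(q)&\leq\langle p-z,\,q-p\rangle+\frac12\lVert q-p\rVert^2,\\
 \frac1\alpha\left(h(q)-h(p)\right)&\leq\langle w-q,\,q-p\rangle.
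\end{align*}
The right-hand sides add up to
$\langle w-z,q-p\rangle-\frac12\lVert q-p\rVert^2\leq\frac12\lVert w-z\rVert^2$.
As $z$ and $w$ can be interchanged,
\[
 \left\lvert1-\frac1\alpha\right\rvert\,\lvert h(P(z))-h(P(w))\rvert
 \leq\frac12\lVert w-z\rVert^2.
\]
Applying this to each of $m$ equal pieces of the segment $[z,w]\subseteq K$ and
adding, we may divide the right-hand side by $m$. Letting $m\to+\infty$ shows that
$h\circ P$ is constant on $K$. Since $h(P(w))\leq h(w)$ by \eqref{def:prox}, we
obtain $h(P(z))\leq h(w)$ for all $w\in K$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] The strongly G-subdifferentiable functions of \cite{GL} have prox-convex
value $1/2$ by the proof of \cite[Proposition 3.7]{GL}. They are thus minimized by a
single proximal step.
\item[$(ii)$] Contrary to what is suggested in \cite[Remark 3.2$(ii)$]{GL}, a convex
function need not admit prox-convex values larger than $1$. For $h(x)=x^2/2$ on
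$\mathbb{R}$ one has $p=z/2$, and \eqref{pc} means that $\alpha(z-p)=h'(p)=p$, which
forces $\alpha=1$.
\end{itemize}
\end{remark}

\section{Conclusions and future work}

The convergence of the proximal point algorithm for prox-convex functions rests on
the single estimate \eqref{key}, which is also the key to the optimal rate. It would
be interesting to know whether the monotonicity of
$(h(x^k)-h(\overline{x}))/\lVert x^k-\overline{x}\rVert$ has a useful counterpart for
relaxed iterations or for splitting methods such as those in \cite{BLT}.

\end{document}
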